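# When Spot Prices Elicit the Flexibility of Shiftable Demand: An Exact Condition on Forecast Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shiftable load can raise its own bill by offering flexibility to a market that settles at spot prices. We determine when uncertainty removes this problem. We study a convex, single-shot market with bounded prices, where a risk-neutral load bids a set of consumption profiles before a net-load forecast error with density $f$ is realized. The load's *exposure* $\alpha$ is the supremum of $d\cdot\nabla\log f$ over errors and feasible profiles $d$. We prove that any increment of flexibility lowers the load's expected bill by at least $1-\alpha$ times the expected saving to the system. Hence, if $\alpha\le1$, offering all flexibility is an exactly dominant strategy in the unmodified market, whatever the merit order, network, ramping limits and other bids. With at least three intervals the condition is also necessary: for every density, the guarantee holds across all markets and all loads in an open range of profiles only if the exposure bound holds on that range. When the error is a sum of $n$ independent copies of a possibly bounded source whose density is bounded below on a cube, the gain from withholding is exponentially small in $n$. We also bound the equilibrium welfare loss when flexibility is costly.

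## 1 INTRODUCTION

Shiftable demand, such as vehicle charging and computing, can absorb renewable output that would otherwise be curtailed. An operator can dispatch only the flexibility that loads reveal. Werner, Wierman and Low [1] showed that spot pricing gives loads a reason to hide it. Moving demand into a cheap interval can exhaust the cheap supply, and the price then jumps on everything the load buys there. Their remedy restricts the dispatch, clears the two sides of the market separately, and adds a flexibility price. They close by asking for a price that induces flexible bidding and agrees with both individual and social objectives. They also leave congestion and ramping to future work.

The load in their counterexample knows where the price jumps. A real load bids before net load is known, so withholding avoids a jump on some days and forfeits cheap energy on others. This raises two questions. *Can uncertainty make full disclosure exactly optimal at ordinary spot prices? If so, precisely what uncertainty is needed?*

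**Contributions.** We answer both for convex, single-shot markets with bounded prices and risk-neutral participants. The answer depends on one number, the exposure $\alpha$ of Definition 2.1, which compares the load's size with the dispersion of the forecast error.

First, a load that bids a feasible set keeps at least the fraction $1-\alpha$ of the expected social value of every increment of its flexibility (Theorem 3.1). If $\alpha\le1$ for each load, the spot price itself elicits all flexibility in dominant strategies. No baseline, side payment or restriction on dispatch is needed. The result also covers coalitions with joint exposure at most one, and physical withholding by generators and storage with known costs.

Second, we prove the converse (Theorem 3.4). With at least three intervals, $1-\alpha$ is the exact worst case over markets and over loads in any open range of profiles, for every error density. The bids of [1] suffice to show this.

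Third, we treat Gaussian and bounded errors, for which the exposure is infinite. The gain from withholding is still exponentially small when the Gaussian error is large relative to the load, or when many identical independent sources, with density bounded below on a cube, contribute to it (Theorem 3.5).

Finally, we bound the free-riding discussed in [1]. With arbitrary enabling costs, strategic price bids and exposures at most $\alpha\le1/3$, every equilibrium loses at most $O(\alpha)$ times the gross savings from flexibility (Theorem 4.1). A single hedged load with large exposure loses only a logarithmic factor (Theorem 4.2).

**Related work.** We draw on three areas.

The first is strategic flexible demand. Brenner, Deka, Roald and Amin [2] study a fully informed load that shifts demand across a network. They prove that its incentives agree with system cost if no feasible shift changes the binding constraints. A computational study of price-making loads appears in [3]. Our guarantee allows any number of such changes. Bitar and Xu [4] prove that marginal-cost pricing elicits deadlines, but their consumers are infinitesimal and cannot move prices.

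The second is large markets. Competitive allocations can be manipulated by withholding or destroying endowments [5], though gains from misreporting vanish in regular large economies [6]. Swinkels [7] used uncertainty to obtain asymptotic efficiency, an idea developed by Feldman et al. [8] and by Cole and Tao [9]. For Walrasian auctions of indivisible goods, [9] assumes gross substitutes and obtains bounds that grow with the number of goods. Azevedo and Budish [10] bound the gains from general misreports at rate roughly $n^{-1/2}$. These guarantees are approximate. For divisible goods and reports of feasible sets, we obtain exact dominance in a finite market, without a substitutes assumption and with a matching converse.

The third is the use of dispersed noise. Our condition is a one-sided form of the likelihood-ratio bound behind the Laplace mechanism [11]. Differential privacy yields approximate truthfulness [12], and exact truthfulness after the mechanism is modified [13]. A scalar version of exposure appears in the study of background risk [14]. With one uncertain price jump, our calculation reduces to the familiar generalized failure rate [15]. The general proof uses integration by parts in the manner of Stein [16], with a Jacobian sign argument like those of optimal transport [17]. Section 4 uses the smoothness method [18].

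## 2 MARKET MODEL

We keep the single-shot clearing of [1]. We allow a general convex supply side, and we let participants anticipate their effect on prices.

### 2.1 Market participants

There are $T$ intervals. A participant has a nonempty compact convex set $D\subset\mathbb R^T$ of net consumption profiles and a continuous convex cost $k:D\to\mathbb R$. A *load* has $k=0$, except in Section 4. The shiftable loads of [1] are the *box bids*
$$D=\{d:\ \underline d\le d\le\overline d,\ \ \mathbf 1\cdot d=E\}.$$

The rest of the market is described by $C(x)$, the least cost of serving additional net demand $x$ given all other bids and constraints. We assume only that $C:\mathbb R^T\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm. This covers step merit orders, DC network constraints, ramping, storage and other flexible loads, provided imbalance is allowed at a finite penalty. We call any such $C$ a *market*.

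Net load differs from its forecast by a random vector $\xi\in\mathbb R^T$ with density $f$. On a network, the coordinates are the bus–interval pairs at which the participant trades. Any further randomness in $C$ can be conditioned on, with $f$ then the conditional density.

### 2.2 Market mechanism

1. The participant reports a compact convex set $D$ without observing $\xi$. Its cost $k$ is known.
2. The operator observes $\xi$ and selects a minimizer $d(\xi)$ in
$$v_D(\xi)=\min_{d\in D}\ \{C(\xi+d)+k(d)\}.\tag{1}$$
3. The participant pays the spot price $\pi(\xi)=\nabla v_D(\xi)$ for $d(\xi)$.

The price is the multiplier of the balance constraint. It is almost surely unique, since $v_D$ is convex and $\xi$ has a density. As in [1], failing to follow dispatch is prohibitively penalized. A report is therefore *deliverable* if its dispatch lies in the true set almost surely, and only such reports need be considered.

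### 2.3 Utility and exposure

The participant minimizes its expected cost $B$, which for a load is its bill. The operator's objective, up to a constant, is $V$:
$$B(D)=\mathbb E[\pi\cdot d+k(d)],\qquad V(D)=\mathbb E[v_D(\xi)-C(\xi)].$$
Both integrands are bounded. Neither depends on how ties in (1) are broken.

**Definition 2.1.** The *exposure* $\rho(d)\in[0,\infty]$ of a profile $d$ is the least $\alpha\ge0$ such that, for every $\lambda\ge0$,
$$f(\xi-\lambda d)\ge e^{-\alpha\lambda}f(\xi)\quad\text{for almost every }\xi.\tag{2}$$
For a set $D$, put $\rho(D)=\sup_{d\in D}\rho(d)$.

For smooth positive $f$, we have $\rho(d)=\sup_\xi d\cdot\nabla\log f(\xi)$. By (2), exposure is subadditive and positively homogeneous, and adding an independent error cannot increase it. For independent Laplace errors with scales $\sigma_t$,
$$\rho(d)=\sum_t|d_t|/\sigma_t.$$
If the error is an invertible linear image $A\zeta$ of such a vector, the same formula applies to $A^{-1}d$.

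## 3 PARTICIPATION INCENTIVES

### 3.1 Incentives for loads

More flexibility always lowers $V$. Our main result says how much of that saving reaches its provider.

**Theorem 3.1.** *Suppose $\rho(D)\le\alpha<\infty$. In every market, and for every nonempty compact convex $D'\subseteq D$,*
$$B(D')-B(D)\ \ge\ (1-\alpha)\,\big(V(D')-V(D)\big).\tag{3}$$

*Proof.* See Appendix A. □

The idea is as follows. Let $g(\pi)\ge0$ be what withholding would cost the participant at fixed prices. Move gradually from $D$ to $D'$. System cost rises at rate $\mathbb E g$, and $B$ changes at that rate plus a price effect. Prices respond to the bid through the same symmetric matrix as they respond to $\xi$. The price effect therefore equals $\mathbb E[d\cdot\nabla_\xi\, g(\pi(\xi))]$. After integration by parts, the total rate is
$$\mathbb E\big[g\,(1-d\cdot\nabla\log f-\operatorname{div}_\xi d)\big].$$
Finally, $-\operatorname{div}_\xi d$ is the trace of a product of two positive semidefinite matrices. It is nonnegative even when congestion or ramping gives individual price responses the "wrong" sign.

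**Corollary 3.2.** *If a load has $\rho(D)\le1$, then reporting $D$ minimizes its expected bill among all deliverable reports, whatever the other bids. If a group of loads has $\rho(\sum_jD_j)\le1$, no deliverable joint misreport lowers its total expected bill.*

*Proof.* Let $D''$ be deliverable and put $D'=D\cap D''$. Then $v_{D'}\ge v_{D''}$ everywhere, with equality almost surely. Where the two functions are equal and differentiable, their gradients agree. The dispatch for $D''$ is also optimal for $D'$ there. Hence $B(D'')=B(D')$, which is at least $B(D)$ by (3) with $\alpha=1$. The other bids affect only $C$. A group is dispatched and billed as a single load with set $\sum_jD_j$. □

In particular, the load prefers full disclosure to every fixed schedule, including its baseline. This comparison holds the other bids fixed. It does not protect the load against price changes caused by other loads' flexibility.

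*Remark.* If the load has bought a profile $d^0$ forward, only $d-d^0$ is settled at the spot price. Replacing $C$ by $C(\cdot+d^0)$ shows that the relevant exposure is then $\rho(D-d^0)$.

As an illustration of scale, take 24 hourly intervals with independent Laplace errors of scale 500 MWh. Corollary 3.2 covers every load that uses at most 500 MWh a day. It also covers a load of any size whose feasible profiles stay within 20 MWh per hour of its forward position.

### 3.2 Incentives for generators

Theorem 3.1 allows a general cost $k$ and negative consumption, which gives the following.

**Corollary 3.3.** *A generator or storage unit with known convex cost and $\rho(D)\le1$ cannot raise its expected profit by reporting a compact convex subset of $D$. In particular, it gains nothing by understating its capacity, ramp rates or energy limits.*

### 3.3 Necessity of the exposure bound

**Theorem 3.4.** *Let $\Omega\subseteq\mathbb R^T$ be open and let $\alpha\ge0$.*

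*(i) Let $T\ge3$ and let $f$ be any density. Then (3) holds for all loads with box bids $D'\subseteq D\subset\Omega$, in all markets, if and only if $\rho(\Omega)\le\alpha$. Increasing piecewise-linear markets suffice for necessity.*

*(ii) Let $T\ge2$ and let the errors be independent Laplace. Suppose (3) holds for these bids merely in the markets that are separable across intervals, with at most two price levels in each. Then $\rho(d)\le\alpha T/(T-1)$ for every nonnegative $d\in\Omega$.*

Taking $\alpha=1$ in (i) characterizes the error distributions under which spot pricing never rewards withholding. Part (ii) shows that, for Laplace errors, the threshold is almost unchanged in the simplest single-bus markets.

*Proof.* Sufficiency in (i) is Theorem 3.1. For the rest, let $e_t$ be the unit vectors and put
$$Z=\operatorname{conv}\{e_2-e_t:t\ge1\},\qquad Z'=\operatorname{conv}\{e_2-e_t:t\ge2\}.$$
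Both are box bids. The first moves up to one unit into interval 2 from any other intervals, and the second withholds interval 1. At fixed prices the difference in cost is
$$g(\pi)=\min_{z\in Z'}\pi\cdot z-\min_{z\in Z}\pi\cdot z=\big(\pi_1-\max_{t\ge2}\pi_t\big)^+.$$

Fix $d\in\Omega$ and set $D=d+\varepsilon Z$ and $D'=d+\varepsilon Z'$. There is $\lambda_0>0$ such that $aD\subset\Omega$ for all $a\in[1,1+\lambda_0]$ and all small $\varepsilon$. Let $G(a)=V(aD')-V(aD)$.

By (7) in Appendix A, $V(aD)$ is Lipschitz in $a$ with derivative $B(aD)/a$ almost everywhere, and likewise for $D'$. So (3) gives $aG'(a)\ge(1-\alpha)G(a)$, which means that $a^{\alpha-1}G(a)$ is nondecreasing. Since $C$ is Lipschitz and differentiable almost everywhere, dominated convergence gives $G(a)/(a\varepsilon)\to\mathbb E\,g(\nabla C(\xi+ad))$ as $\varepsilon\to0$. Therefore
$$a\mapsto a^\alpha\,\mathbb E\,g(\nabla C(\xi+ad))\quad\text{is nondecreasing on }[1,1+\lambda_0].\tag{4}$$

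For (i), we build a market in which the withheld flexibility matters only on a small ball. Let $N(x)=2|x_2-x_3|+\|x\|_\infty$, which is a norm, and let $\nu=4\cdot\mathbf 1+e_1$. For $y\in\mathbb R^T$ and $r>0$, take
$$C(x)=\nu\cdot x+\big(N(x-d-y)-r\big)^+,\qquad Q=\{x:N(x-y)<r\}.$$
This $C$ is convex, increasing and piecewise linear. On $d+Q$ its gradient is $\nu$, and $g(\nu)=1$. Almost everywhere else its gradient has the form $\nu\pm2(e_2-e_3)\pm e_t$. Coordinate 2 or 3 of such a vector is at least coordinate 1, so $g$ vanishes there.

Taking $a=1+\lambda$ in (4) now gives
$$(1+\lambda)^\alpha\int_Qf(x-\lambda d)\,dx\ \ge\ \int_Qf(x)\,dx\qquad(0\le\lambda\le\lambda_0).$$
Let $r\to0$. Lebesgue differentiation and $(1+\lambda)^{-\alpha}\ge e^{-\alpha\lambda}$ give (2) for $\lambda\le\lambda_0$. Iterating gives (2) for all $\lambda$.

For (ii), take $C(x)=2x_1+\sum_{t\ge2}\big(x_t+(x_t-z)^+\big)$. Then $g(\nabla C(x))$ is the indicator that $x_t<z$ for all $t\ge2$. For sufficiently negative $z$, the expectation in (4) is a positive constant times $\exp(-a\sum_{t\ge2}d_t/\sigma_t)$. Hence $\sum_{t\ge2}d_t/\sigma_t\le\alpha$. Any interval can play the role of interval 1, and averaging the $T$ inequalities proves the claim. □

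### 3.4 Light-tailed and bounded errors

Gaussian and bounded errors have $\rho(d)=\infty$ for all $d\ne0$. By Theorem 3.4, when $T\ge3$ some market then rewards withholding. The next result bounds that reward.

**Theorem 3.5.** *Consider a load with set $D$. Let $\Gamma$ be the supremum of its expected gain over deliverable misreports, in any $L$-Lipschitz market.*

*(i) Let $\xi$ be Gaussian with covariance $\Sigma\succ0$, and let $r=\max_{d\in D}|\Sigma^{-1/2}d|>0$. If $u=1/r-\sqrt T$ is positive, then*
$$\Gamma\le L\operatorname{diam}(D)\,\frac ru\,e^{-u^2/2}.$$

*(ii) Let $\xi$ be a sum of $n$ independent vectors with a common density that is bounded below by a positive constant on some cube. Then $\Gamma\le ALe^{-cn}$, where $A,c>0$ depend only on that density, on $T$ and on $\max_{d\in D}|d|$.*

*Proof.* See Appendix B. □

## 4 INCENTIVIZING COSTLY FLEXIBILITY

Flexibility may require equipment, and shifting may be inconvenient. A load might then leave the effort to others, or overstate its shifting cost if price bids are allowed. Dominance is no longer guaranteed, so we study equilibria.

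### 4.1 A market with costs and price bids

There are $M$ loads, and $C$ describes everything else. Load $j$ has a baseline $d_j^0$ and a continuous true shifting cost $\bar k_j$ with $\bar k_j(d_j^0)=0$. It chooses from an arbitrary set of strategies. Each strategy carries an enabling cost $I_j\ge0$ and specifies a convex bid $(D_j,k_j)$ with $d_j^0\in D_j$ and $k_j(d_j^0)=0$. A strategy is *sincere* if $k_j=\bar k_j$ on $D_j$.

The operator minimizes $C(\xi+\sum_jd_j)+\sum_jk_j(d_j)$ and settles at spot prices. Load $j$ minimizes $I_j+\mathbb E[\pi\cdot d_j+\bar k_j(d_j)]$. Define the gross savings, as bid, and the true welfare gain:
$$S=\mathbb E\Big[C\big(\xi+\textstyle\sum_jd_j^0\big)-C\big(\xi+\sum_jd_j\big)-\sum_jk_j(d_j)\Big]\ge0,$$
$$W=S-\sum_jK_j,\qquad\text{where }K_j=I_j+\mathbb E[\bar k_j(d_j)-k_j(d_j)].$$

### 4.2 Analyzing equilibrium welfare

**Theorem 4.1.** *Let $\alpha\le1/3$. Suppose $\rho(D_j-d_j^0)\le\alpha$ for every available bid. Suppose also that each load either has bought its baseline forward or satisfies $\rho(\pm d_j^0)\le\alpha$. Let $(W,S)$ belong to a Nash equilibrium and $(W^*,S^*)$ to any sincere profile. Then*
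$$W\ge W^*-3\alpha\,(S+S^*).$$
*If there are no enabling costs and no equilibrium bid understates a cost, then $W\ge(1-6\alpha)W^*$. Both bounds hold in expectation for mixed and coarse correlated equilibria.*

The loss is measured against the savings from flexibility, which may be a small part of total system cost. The market, $M$ and $T$ enter only through the exposure hypothesis. For a single load, a guarantee survives well beyond the threshold.

**Theorem 4.2.** *Consider one load with no costs that has bought its baseline $d^0\in D$ forward. Suppose $\rho(D-d^0)\le\alpha$ with $\alpha\ge1$. Let $D'\ni d^0$ be a report that is at least as good for the load as each scaled report $d^0+a(D-d^0)$, $0\le a\le1$. Then*
$$S(D')\ge\frac{S(D)}{e-1+\ln\alpha}.$$

*Proofs.* See Appendix C. □

## 5 CASE STUDY

### 5.1 Setup

We revisit the two-interval example of [1], adding unlimited backup supply at price 2 so that every error can be served:
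$$C(x)=x_1+(x_1-3)^++2x_2.$$
A load needs four units and reports an upper bound $u\in[2,4]$ for each interval. Its baseline is $u=2$, and full flexibility is $u=4$. The errors are independent Laplace with scale $\sigma$, so the exposure is $4/\sigma$.

### 5.2 Results

The first price is 1 when $\xi_1+u<3$ and is 2 otherwise. Hence
$$B(u)=8-u\,\mathbb P(\xi_1<3-u),\qquad V'(u)=-\mathbb P(\xi_1<3-u).$$

**Table 1: Expected bill of the load.**

| $\sigma$ | Exposure | $u=2$ | $u\uparrow3$ | $u=4$ |
|---|---|---|---|---|
| 0 | $\infty$ | 6.00 | 5.00 | 8.00 |
| 1 | 4 | 6.37 | 6.50 | 7.26 |
| 2 | 2 | 6.61 | 6.50 | 6.79 |
| 4 | 1 | 6.78 | 6.50 | 6.44 |
| 8 | 1/2 | 6.88 | 6.50 | 6.24 |

The first row reproduces the counterexample of [1]. For $\sigma>0$ and $u>3$, we have $B'(u)/V'(u)=1-u/\sigma$. So full disclosure is optimal exactly when $\sigma\ge4$, and the constant in (3) is attained as $u\to4$.

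## 6 CONCLUSION

In a convex single-shot market with bounded prices, exposure determines whether spot pricing reliably elicits flexibility from risk-neutral loads. When it is at most one, the existing price does so in dominant strategies. When it exceeds one on an open range of profiles and there are at least three intervals, some market rewards withholding. Redesigns such as that of [1] are thus most relevant for loads that are large relative to forecast errors. Forward contracts offer another way to reduce their exposure.

Three limits remain. The guarantees hold in expectation, and exact dominance concerns physical limits when costs are known. Start-up costs are excluded. The operator also observes the whole error vector before dispatch. Finding the corresponding condition for rolling-window clearing is an open problem.

## A PROOF OF THEOREM 3.1

We work with the dual of (1). The convex conjugate $C^*$ has its domain in the ball $\mathbb B=\{|\pi|\le L\}$. For a concave Lipschitz function $h$ on $\mathbb R^T$, define
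$$v_h(\xi)=\max_\pi\ \{\pi\cdot\xi+h(\pi)-C^*(\pi)\}.\tag{5}$$
This function is convex and $L$-Lipschitz, and its subgradients are the maximizers. The maximizer $\pi_h(\xi)$ is therefore unique almost everywhere. Note that $v_0=C$. Put
$$\mathcal V(h)=\mathbb E[v_h(\xi)-C(\xi)],\qquad \mathcal B(h)=\mathbb E\,h(\pi_h(\xi)).$$

A bid corresponds to $h_D(\pi)=\min_{d\in D}\{\pi\cdot d+k(d)\}$, whose supergradients lie in $D$. By Fenchel duality, $v_D=v_{h_D}$, and every optimal dispatch attains this minimum at the spot price. Thus $V(D)=\mathcal V(h_D)$ and $B(D)=\mathcal B(h_D)$. When several bids are cleared together, their functions $h$ add.

Using $\pi_h$ as a candidate in (5) for another function $h'$ gives
$$\mathcal V(h')\ge\mathcal V(h)+\mathbb E\,(h'-h)(\pi_h).\tag{6}$$
Let $g=h'-h$ and $h_\tau=h+\tau g$ for $0\le\tau\le1$. The function $\tau\mapsto\mathcal V(h_\tau)$ is convex and Lipschitz, and (6) supplies its subgradients. Hence
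$$\mathcal V(h')-\mathcal V(h)=\int_0^1\mathbb E\,g(\pi_{h_\tau})\,d\tau.\tag{7}$$

When $f$ has an integrable weak gradient, that is, $f\in W^{1,1}$, define for a compact convex set $K$
$$\delta(K,\alpha)=\int\Big(\max_{d\in K}d\cdot\nabla f-\alpha f\Big)^+d\xi.$$

**Lemma A.1.** *Suppose $C,h,h'$ are smooth, $\nabla^2C$ is bounded, and $f\in W^{1,1}$. Then $\pi=\pi_{h_\tau}(\xi)$ is smooth in $(\tau,\xi)$. Its Jacobian $J$ in $\xi$ is symmetric, positive semidefinite and bounded, and*
$$\partial_\tau\pi=J\,\nabla g(\pi).\tag{8}$$
*Moreover, if $\varphi\ge0$ is smooth and $\ell$ is smooth and concave with gradients in $K$, then*
$$\mathbb E\big[\nabla\ell(\pi)\cdot J\nabla\varphi(\pi)\big]\ge-\alpha\,\mathbb E\varphi(\pi)-\delta(K,\alpha)\max_{\mathbb B}\varphi.\tag{9}$$

*Proof.* A price is optimal in (5) exactly when there is an $x$ with
$$x=\xi+\nabla h_\tau(\pi),\qquad\pi=\nabla C(x).\tag{10}$$
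Two solutions satisfy $(x-x')\cdot(\pi-\pi')\le0$, by concavity of $h_\tau$. If $\nabla^2C\preceq\Lambda I$ with $\Lambda>0$, convexity gives $(x-x')\cdot(\pi-\pi')\ge|\pi-\pi'|^2/\Lambda$. So the solution is unique.

Let $H=\nabla^2C(x)$ and $P=-\nabla^2h_\tau(\pi)$. Both are positive semidefinite, so $I+PH$ is invertible. The implicit function theorem applied to (10) gives smoothness and $\mathrm d\pi=J(\mathrm d\xi+\nabla g\,\mathrm d\tau)$, where
$$J=H(I+PH)^{-1}=H^{1/2}\big(I+H^{1/2}PH^{1/2}\big)^{-1}H^{1/2}.$$
Thus $J$ is symmetric, $0\preceq J\preceq H$, and (8) holds.

The vector field $Y(\xi)=\varphi(\pi)\nabla\ell(\pi)$ is bounded and has bounded derivative, because $\pi\in\mathbb B$. Since $\nabla^2\ell\preceq0\preceq J$,
$$\operatorname{div}Y=\nabla\ell\cdot J\nabla\varphi+\varphi\operatorname{tr}(\nabla^2\ell\;J)\le\nabla\ell\cdot J\nabla\varphi.$$
Integration by parts gives $\mathbb E\operatorname{div}Y=-\int\varphi\,\nabla\ell\cdot\nabla f$. Now (9) follows from $\nabla\ell\in K$ and the definition of $\delta$. □

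The next lemma needs no smoothness of the market or the bids.

**Lemma A.2.** *Let $K$ be compact and convex.*

*(a) Let $h\le h'$ be concave, with supergradients in $K$. If $\rho(K)\le\alpha$, then*
$$\mathcal B(h')-\mathcal B(h)\ge(1-\alpha)\big(\mathcal V(h')-\mathcal V(h)\big).$$
*If instead $f\in W^{1,1}$, the inequality holds for any $\alpha\ge0$ after subtracting $\delta(K,\alpha)\max_{\mathbb B}(h'-h)$ from the right side.*

*(b) Let $\rho(K)\le\alpha$. Let $h$ be concave and Lipschitz, let $\ell$ be concave with supergradients in $K$, and let $\varphi\ge0$ be continuous. Then*
$$\mathbb E\varphi(\pi_{h+\ell})\ge e^{-\alpha}\,\mathbb E\varphi(\pi_h).$$

*Proof.* First take smooth data as in Lemma A.1. For (a), apply (8), and then (9) with $\ell=h_\tau$ and $\varphi=g$:
$$\frac{d}{d\tau}\mathcal B(h_\tau)=\mathbb E\big[g+\nabla h_\tau\cdot J\nabla g\big]\ge(1-\alpha)\,\mathbb Eg-\delta\max_{\mathbb B}g.$$
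Integrate over $\tau$ and use (7). For (b), suppose $\delta=0$ and follow the path $h+\tau\ell$. Then
$$\frac d{d\tau}\mathbb E\varphi(\pi)=\mathbb E[\nabla\varphi\cdot J\nabla\ell]\ge-\alpha\,\mathbb E\varphi(\pi),$$
which integrates to the claim.

In general, convolve $C,h,h',\ell,\varphi$ with one smooth probability density supported in the ball of radius $\varepsilon$. This preserves convexity, concavity, order, nonnegativity, Lipschitz constants and the location of gradients in $K$. It also makes $\nabla^2C$ bounded.

Under the hypothesis $\rho(K)\le\alpha$, convolve $f$ too. The result lies in $W^{1,1}$ and satisfies (2) at every point, for each $d\in K$. Differentiating at $\lambda=0$ gives $\delta(K,\alpha)=0$. Under the other hypothesis, leave $f$ unchanged.

Let $\varepsilon\to0$. The smoothed $C$ converges uniformly, so its conjugate has the same domain as $C^*$ and converges uniformly there. The other smoothed functions converge uniformly on $\mathbb B$. Hence the values (5) converge uniformly. Any limit point of the smoothed prices is a subgradient of the limiting value, so the prices converge almost everywhere. All integrands are uniformly bounded and the densities converge in $L^1$. Both inequalities therefore pass to the limit. □

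*Proof of Theorem 3.1.* Apply Lemma A.2(a) with $K=D$, $h=h_D$ and $h'=h_{D'}$. □

## B PROOF OF THEOREM 3.5

As in Corollary 3.2, it suffices to consider reports $D'\subseteq D$. On $\mathbb B$ we have $h_{D'}-h_D\le L\operatorname{diam}(D)$. For $f\in W^{1,1}$, Lemma A.2(a) with $\alpha=1$ therefore gives
$$\Gamma\le L\operatorname{diam}(D)\,\delta(D,1).\tag{11}$$

(i) Let $\gamma$ be a standard Gaussian vector. Then $\delta(D,1)\le\mathbb E(r|\gamma|-1)^+$. Gaussian concentration gives $\mathbb P(|\gamma|>\sqrt T+y)\le e^{-y^2/2}$ for $y\ge0$. Hence
$$\delta(D,1)\le r\int_u^\infty e^{-y^2/2}\,dy\le\frac ru\,e^{-u^2/2}.$$

(ii) Let $R=\max_{d\in D}|d|$, which we may assume positive. A realized gain never exceeds $2LR$, so it suffices to treat large $n$.

Each summand can be drawn as a mixture that, with some probability $p>0$, is uniform on a fixed cube of side $2s$. Up to translation, such a uniform vector is $s(\beta+U)$. Here $\beta$ is uniform on $\{0,1\}^T$ and $U$ is independently uniform on $[0,1]^T$. By Hoeffding's inequality, at least $m=\lfloor pn/2\rfloor$ summands are of this kind, except with probability at most $e^{-p^2n/2}$. The exceptional event contributes at most $2LRe^{-p^2n/2}$ to the gain.

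Off that event, condition on everything except $m$ of the vectors $\beta$ and two of the vectors $U$. Absorb the resulting constant into $C$. After translation and division by $s$, the remaining error has independent coordinates with density $q$, where $q$ linearly interpolates the binomial weights $b_i=2^{-m}\binom mi$, $i\in\mathbb Z$. The conditional density lies in $W^{1,1}$ and satisfies
$$\delta(D,1)\le T\int\Big(\frac Rs|q'|-\frac qT\Big)^+.$$

We have $b_{i+1}/b_i=(m-i)/(i+1)$. So there is $\eta>0$, depending only on $s/(RT)$, such that for large $m$ the integrand vanishes on $[i,i+1]$ whenever $|i-m/2|\le\eta m$. On each remaining interval, $\int|q'|\le b_i+b_{i+1}$. By Hoeffding's inequality, these terms have a sum that is exponentially small in $m$. Apply (11) conditionally and average. □

## C PROOFS OF THEOREMS 4.1 AND 4.2

Absorb the baselines into $C$. Represent a bid of load $j$ by its surplus function
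$$s_j(\pi)=\max_{d\in D_j}\{\pi\cdot(d_j^0-d)-k_j(d)\}\ge0.$$
The concave function $-s_j$ has supergradients in $D_j-d_j^0$. For a total surplus function $s$, write $\pi[s]=\pi_{-s}$ and $\mathcal S(s)=-\mathcal V(-s)$. Then $S=\mathcal S(\sum_js_j)$. The functional $\mathcal S$ is concave, $\mathcal S(0)=0$, and (6) reads
$$\mathcal S(s')\le\mathcal S(s)+\mathbb E\,(s'-s)(\pi[s]).\tag{12}$$

*Proof of Theorem 4.1.* Fix any strategy profile and a load $j$. Stars denote the sincere comparison profile. Replace $j$'s surplus function by $as_j+bs_j^*$, keeping the others fixed. Let $\pi_{ab}$ be the resulting price, and let $F_{ab}$ be the increase in $\mathcal S$ over the case $a=b=0$. The actual price is $\pi_{10}$. Put
$$R_j=\mathbb Es_j(\pi_{10}),\qquad R_j^*=\mathbb Es_j^*(\pi_{01}),\qquad X_j=\mathbb Es_j^*(\pi_{10}).$$

Inequality (12) and Lemma A.2(b) give
$$R_j\le F_{10}\le\mathbb Es_j(\pi_{00})\le e^\alpha R_j,$$
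$$F_{11}\le\mathbb E(s_j+s_j^*)(\pi_{00})\le e^\alpha(R_j+R_j^*),$$
$$F_{11}-F_{10}\ge\mathbb Es_j^*(\pi_{11})\ge e^{-\alpha}X_j.$$
Combining them and using $1-e^{-\alpha}\le\alpha$, we get
$$R_j^*\ge e^{-2\alpha}X_j-\alpha R_j.\tag{13}$$

Relative to consuming its baseline, load $j$ has payoff $u_j=R_j+H_j-K_j$. Here $H_j=0$ if the baseline was bought forward, and otherwise $H_j=d_j^0\cdot\mathbb E[\pi_{00}-\pi_{10}]$.

To bound $H_j$, let $\psi\ge0$ be the value (5) at $(a,b)=(0,0)$ minus the value at $(1,0)$. It is bounded and Lipschitz, with $\mathbb E\psi=F_{10}$ and $\nabla\psi=\pi_{00}-\pi_{10}$ almost everywhere. By (2),
$$\mathbb E\psi(\xi\pm\lambda d_j^0)\ge e^{-\alpha\lambda}\,\mathbb E\psi(\xi).$$
Differentiating at $\lambda=0$ gives $|H_j|\le\alpha F_{10}\le\beta R_j$, where $\beta=\alpha e^\alpha\le2\alpha<1$. Hence
$$u_j\le(1+\beta)R_j-K_j.$$

The same argument applies when $j$ alone switches to its sincere strategy, for which $K_j^*=I_j^*$ whatever the others do. By (13), its payoff is then
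$$u_j^*\ge(1-\beta)R_j^*-K_j^*\ge\theta X_j-\alpha R_j-K_j^*,$$
where $\theta=(1-\beta)e^{-2\alpha}=e^{-2\alpha}-\alpha e^{-\alpha}$ lies in $[1-3\alpha,1]$.

Now apply (12) at the actual profile, first with $s'=0$ and then with $s'=\theta\sum_js_j^*$. Together with concavity, this gives
$$\sum_jR_j\le S,\qquad\sum_j(\theta X_j-R_j)\ge\theta S^*-S.$$
Since $\alpha+\beta\le3\alpha$, it follows that
$$\sum_j(u_j^*-u_j)\ \ge\ \theta S^*-(1+\alpha+\beta)S-\sum_j(K_j^*-K_j)\ \ge\ W^*-W-3\alpha(S+S^*).$$
The left side is nonpositive at a Nash equilibrium. Its expectation is nonpositive at a mixed or coarse correlated equilibrium. This proves the first bound.

Under the additional hypotheses, $K_j\le0$ and $K_j^*=0$. So $S\le W$ and $S^*=W^*\ge0$, and
$$W\ge\frac{1-3\alpha}{1+3\alpha}\,W^*\ge(1-6\alpha)W^*.\qquad\square$$

*Proof of Theorem 4.2.* Let $s$ be the surplus function of $D$, and put $y(a)=\mathbb Es(\pi[as])$. By (7), $S(D)=\int_0^1y(a)\,da$.

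The scaled report earns the load $a\,y(a)$. By (12) with $s'=0$, the report $D'$ earns it at most $S(D')$. Hence $y(a)\le S(D')/a$ for $0<a\le1$.

For $a\le1/\alpha$, apply Lemma A.2(b) with $\varphi=s$ and $\ell=-(1/\alpha-a)s$. The supergradients of $\ell$ lie in $(1/\alpha-a)(D-d^0)$, whose exposure is at most $1-\alpha a$. This gives
$$y(a)\le e^{1-\alpha a}\,y(1/\alpha)\le\alpha e^{1-\alpha a}\,S(D').$$
Integrate this bound over $[0,1/\alpha]$ and the previous one over $[1/\alpha,1]$. The result is $S(D)\le(e-1+\ln\alpha)\,S(D')$. □
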